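# The Limits of Phase Formulas: Asynchronous Agreement up to a Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking asynchronous HyperLTL (A-HLTL) is undecidable in general. Baumeister et al. showed that it is decidable for *phase formulas*, which require traces to agree exactly after suitable stuttering. We determine what happens if any two traces of a finite system need only agree up to a fixed integer tolerance $\varepsilon\ge1$, on a single variable with values in $\{0,\dots,D\}$. Model checking is in NL if $D\le2\varepsilon+1$. For every larger $D$ it is $\Pi^1_1$-complete with fair trajectories and $\Pi^0_1$-complete without fairness. Thus, for tolerance 1, four values are decidable and five are not. With fair trajectories, the least tolerance that a system satisfies can be computed within a factor of 2 and no better, and some finite systems have only non-computable counterexamples.

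## 1 Introduction

Hyperproperties [8] relate several executions of a system. Baumeister, Coenen, Bonakdarpour, Finkbeiner and Sánchez [2] introduced A-HLTL to compare executions that run at different speeds. Its modality $\mathsf E$ chooses a *trajectory*, which says at each instant which traces advance. They prove that model checking is undecidable, and give two algorithms for fragments built around phase formulas. The basic example is
$$\forall\pi.\forall\pi'.\mathsf E.\ \Box\,(x_\pi=x_{\pi'}).$$
They leave larger decidable fragments as future work.

Robustness is one of the motivating hyperproperties of [2], and it calls for approximate agreement. The natural extension is
$$\varphi_\varepsilon\ \stackrel{\text{def}}=\ \forall\pi.\forall\pi'.\mathsf E.\ \Box\,\big(|x_\pi-x_{\pi'}|\le\varepsilon\big).$$
Consider the traces $0\,0\,2\,4^\omega$ and $1\,3\,4^\omega$. In lock-step they differ by 3. If the second waits for one step, they never differ by more than 1. The value 2 can be paired with either 1 or 3, so the alignment is no longer dictated by a common sequence of phases.

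In this paper, we find exactly how much of this freedom a model checker can handle. For fixed $\varepsilon\ge1$ and $x\in\{0,\dots,D\}$, checking $\varphi_\varepsilon$ on finite Kripke structures has the following complexity.

| Range | Fair trajectories | Arbitrary trajectories |
|---|---|---|
| $D\le2\varepsilon+1$ | in NL | in NL |
| $D\ge2\varepsilon+2$ | $\Pi^1_1$-complete | $\Pi^0_1$-complete |

The undecidability proof in [2] uses a guarded disjunction of invariants and eventualities, over a set of propositions that grows with the instance. Regaud and Zimmermann [14] recently showed that model checking the full logic, with the formula as part of the input, is equivalent to truth in second-order arithmetic. Our lower bound needs only one fixed invariant, two universal quantifiers and three propositions. Hence neither algorithm of [2] extends to tolerance 1 on five values.

The invariant offers no way to store a control state, and this is the main obstacle. We store the state in the *offset* between the two traces. Alignments that cross can exchange their continuations, so this encoding calls for automata with order-preserving transitions. We show that such automata suffice.

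With fair trajectories, we also obtain a tight approximation bound. The least $\varepsilon$ for which a system satisfies $\varphi_\varepsilon$ is computable within a factor of 2, and within no smaller factor.

**Organization.** Section 2 fixes notation, and Section 3 describes $\varphi_\varepsilon$ by routes in a grid. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 derives consequences, Section 7 covers related work, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

A *Kripke structure* $\mathcal K$ is a finite directed graph with a nonempty set of initial states, in which every state has a label and a successor. Its *traces* are the label sequences of infinite paths from initial states. When the labels encode an integer variable $x$, we identify a trace with its sequence of values and call it a *signal*. Positions start at 0. A value *recurs* in a signal if it occurs infinitely often.

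**Trajectories.** A trajectory for $\pi,\pi'$ is an infinite sequence of nonempty subsets of $\{\pi,\pi'\}$. At each instant, the listed traces advance by one position. It is *fair* if both traces advance infinitely often. The formula $\mathsf E.\Box\psi$ holds if $\psi$ is true at every instant of some trajectory. The proofs in [2] and the definition in [4] use fair trajectories, whereas [14] allows all trajectories. We assume fairness except in Section 5.4.

**Tilings.** A *tile set* is a finite set $T$ with binary relations $\mathit{Hor}$ and $\mathit{Ver}$. A *tiling* of a region of $\mathbb N^2$ is a map $\tau$ into $T$ such that, within the region,
$$(\tau(r,s),\tau(r+1,s))\in\mathit{Hor}\quad\text{and}\quad(\tau(r,s),\tau(r,s+1))\in\mathit{Ver}.$$
Harel [11] proved that the following problem is $\Sigma^1_1$-complete: given a tile set and a tile $t_0$, is there a tiling of $\mathbb N^2$ with $\tau(0,s)=t_0$ for infinitely many $s$? All our reductions are computable many-one reductions.

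## 3 Phase Formulas with a Tolerance

Two values are *compatible* if they differ by at most $\varepsilon$. Given signals $\sigma$ and $\rho$, the *cell* $(i,j)$, in column $i$ and row $j$, is *free* if $\sigma(i)$ and $\rho(j)$ are compatible.

A *route* is a sequence of free cells with steps $(1,0)$, $(0,1)$ or $(1,1)$. A cell is *reachable* if a route leads to it from $(0,0)$. An infinite route is *fair* if both coordinates are unbounded.

We write $\sigma\approx_\varepsilon\rho$ if a fair route starts at $(0,0)$. Then $\mathcal K\models\varphi_\varepsilon$ says that $\sigma\approx_\varepsilon\rho$ for all traces $\sigma,\rho$ of $\mathcal K$. The least $\varepsilon$ with $\sigma\approx_\varepsilon\rho$ is the discrete Fréchet distance [9], extended to infinite sequences.

With only two traces, the quantifier over trajectories can be eliminated. Call a cell *live* if, for every $n$, a route leads from it to a cell with both coordinates at least $n$.

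**Lemma 1.** *We have $\sigma\approx_\varepsilon\rho$ if and only if, for every $n$, some live cell with both coordinates at least $n$ is reachable. This holds for any compatibility relation on a finite set of values.*

The proof is in Appendix A.1. The condition is arithmetical in $\sigma$ and $\rho$, so model checking $\varphi_\varepsilon$ is in $\Pi^1_1$.

## 4 Model-Checking Narrow Ranges

We describe two obstacles to an alignment. For $D\le2\varepsilon+1$, they are the only ones.

**Corners.** A pair $(i,j)$ is an *initial corner* if

- $\sigma(i)$ is incompatible with $\rho(j')$ for all $j'\le j$, and
- $\rho(j)$ is incompatible with $\sigma(i')$ for all $i'\le i$.

A *final corner* is defined in the same way with $j'\ge j$ and $i'\ge i$.

**Embeddings.** An *embedding* of $\rho$ in $\sigma$ is a non-decreasing map $g$ such that $\rho(j)$ is compatible with $\sigma(g(j))$ for all $j$. Unlike a route, it may skip positions of $\sigma$. Corners and embeddings also make sense for finite signals.

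**Lemma 2.** *Let $D\le2\varepsilon+1$. Then $\sigma\approx_\varepsilon\rho$ if and only if there is no initial or final corner and each signal has an unbounded embedding in the other.*

The proof is in Appendix B.

**Theorem 1.** *For fixed $\varepsilon\ge1$ and $D\le2\varepsilon+1$, model checking $\varphi_\varepsilon$ is in NL.*

*Proof.* The *greedy* embedding gives each $g(j)$ the least possible value. We claim that an unbounded embedding of $\rho$ in $\sigma$ exists exactly when the greedy one is total and every recurring value of $\rho$ is compatible with a recurring value of $\sigma$. Both conditions are necessary. If they hold, follow the greedy embedding until only recurring values remain in $\rho$, and then make strictly increasing choices.

By Lemma 2 and symmetry, $\mathcal K\not\models\varphi_\varepsilon$ exactly when one of the following holds.

1. *Initial corner.* For some values $p,q$, a path from an initial state ends in value $p$ and sees only values incompatible with $q$. The same holds with $p,q$ exchanged.
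2. *Final corner.* For some $p,q$, a reachable state of value $p$ starts an infinite path that sees only values incompatible with $q$. The same holds with $p,q$ exchanged.
3. *Recurring values.* Some reachable cycle contains a value $q$, and another contains only values incompatible with $q$.
4. *Greedy failure.* Consider the graph on pairs of states that advances the second component if the two values are compatible, and the first otherwise. An initial pair reaches a cycle that advances only the first component.

These are reachability conditions, and NL is closed under complement. ∎

## 5 Undecidability and Lower-Bound Complexity

Fix $\varepsilon\ge1$. We use values in $\{-\varepsilon-1,\dots,\varepsilon+1\}$, which is a translate of $\{0,\dots,2\varepsilon+2\}$. We first state a hard problem about order-preserving automata. We then show that one signal can act as a program running on the other, and compile the automata into such programs.

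### 5.1 The Shift Problem

An instance consists of:

- two Kripke structures, with trace sets $X\subseteq\Sigma^\omega$ and $Y\subseteq\Sigma'^\omega$;
- for each $(a,b)\in\Sigma\times\Sigma'$, a partial map $f_{a,b}$ on the *states* $\{0,\dots,n-1\}$ that is non-decreasing on its domain.

Let $u\in X$, $v\in Y$ and $j\in\mathbb N$. A *run on lane $j$* starts in any state $q_0$ and continues by
$$q_{i+1}=f_{u(i),\,v(i+j)}(q_i)$$
for as long as this is defined. The pair $(u,v)$ is *mortal* if no lane has an infinite run.

**Lemma 3.** *Deciding whether an instance has a mortal pair is $\Sigma^1_1$-hard.*

In the proof (Appendix A.2), both words list the diagonals of a tiling. Lane $m$ checks that they agree on the $m$-th diagonal, and lane $2m+1$ checks that this diagonal fits the next. A run that finds an error continues forever.

### 5.2 Signals as Programs

A *text* is a word in $\{0,1\}^\omega$ with infinitely many zeros. A *program* is an infinite sequence of instructions that move a head along a text.

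| Instruction | Effect | Encoding |
|---|---|---|
| step | move one position | $(-\varepsilon-1,\ -\varepsilon-1,\ \varepsilon)$ |
| test | move one position if reading 0, otherwise crash | $(-\varepsilon-1,\ -\varepsilon-1,\ \varepsilon+1)$ |
| jump | move just past the first 0 at or after the head | $(-\varepsilon-1,\ -\varepsilon,\ \varepsilon+1)$ |

The signal of a program is the value 0 followed by the encodings of its instructions. The signal of a text encodes the letter 0 as $(-1,1)$ and the letter 1 as $(-1,0)$.

**Lemma 4.** *Any two program signals are related by $\approx_\varepsilon$, and so are any two text signals. A program signal and a text signal are related if and only if the program runs forever from some position of the text.*

*Proof.* Two signals of the same kind differ by at most 1 in lock-step. Between the two kinds, compatibility is as follows.

| Program value | $0$ | $-\varepsilon-1$ | $-\varepsilon$ | $\varepsilon$ | $\varepsilon+1$ |
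|---|---|---|---|---|---|
| Compatible text values | all | $-1$ | $-1,\ 0$ | $0,\ 1$ | $1$ |

A route may stay in column 0 for any finite time. It enters column 1 at a text value $-1$, that is, at the start of a letter of its choice.

Each instruction ends with a value incompatible with $-1$, and the next begins with a value compatible only with $-1$. So the route passes between instructions by a diagonal step, from the end of one letter to the start of the next. Hence each instruction is paired with a nonempty word of whole letters.

The last value of an instruction cannot be paired with $-1$. It is therefore paired only with the second value of the last letter. The second value of any earlier letter must be paired with $-\varepsilon$, which requires the instruction to be a jump and the letter to be 1.

So step is paired with a single letter, test with the letter 0, and jump with a word in $1^*0$. The table shows that all these pairings are possible. They are exactly the moves of the head. ∎

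### 5.3 The Offset Construction

We now compile an instance of the shift problem. The state of a run will be the offset of the head from the start of a segment of the text.

**Operations.** For $0\le r\le2n-2$, the operation $(\text{test},r)$ crashes at offset $r$, and $(\text{jump},r)$ changes offset $r$ to $r+1$. Both leave all other offsets unchanged.

To an order-preserving partial map $f$ we assign the following list of operations. It starts with $(\text{test},q)$ for all states $q\notin\operatorname{dom}f$. Then, for each $q\in\operatorname{dom}f$ in *decreasing* order, it contains
$$(\text{jump},q),\ (\text{jump},q+1),\ \dots,\ (\text{jump},n+f(q)-1).$$

This list takes each $q\in\operatorname{dom}f$ to $n+f(q)$. Indeed, the jumps of larger states concern offsets above $q$. The jumps of a smaller state $q'$ concern offsets below $n+f(q')$, and $f(q')\le f(q)$.

**Slots.** Each operation $(I,r)$ receives a *slot* of length $2n$ in both the program and the text.

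| | Active | Inactive |
|---|---|---|
| Program | $I\ \text{step}^{2n-1}$ | $\text{step}^{2n}$ |
| Text | $0^r\,1\,0^{2n-r-1}$ | $0^{2n}$ |

Suppose the head starts at an offset in $\{0,\dots,2n-1\}$ from the beginning of the text slot. If both sides are active, the operation is applied to this offset, and the result is the offset from the end of the slot. Otherwise the offset is preserved.

Concatenate the slots for the lists of all maps $f_{a,b}$, and let $L$ be their total length. Let $A(a)$ be the program in which exactly the slots of the maps $f_{a,\cdot}$ are active. Let $B(b)$ be the text in which exactly the slots of the maps $f_{\cdot,b}$ are active. Running $A(a)$ on $B(b)$ applies only the list of $f_{a,b}$.

**Programs and texts.** Put $h=L+n+1$ and define
$$\alpha(a)=A(a)\ \text{step}^{h+n+1},\qquad \beta(b)=\underbrace{1\,0^{h+n-1}\,1}_{\text{header}}\ B(b)\ 0^n,$$
$$P(u)=\text{test}^h\,\text{step}^n\,\alpha(u(0))\,\alpha(u(1))\cdots,\qquad W(v)=\beta(v(0))\,\beta(v(1))\cdots.$$

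**Lemma 5.** *$P(u)$ runs forever from some position of $W(v)$ if and only if $(u,v)$ is not mortal.*

*Proof.* Runs of zeros outside the headers are shorter than $h$. So $\text{test}^h$ succeeds exactly when the head starts at index $q\in\{0,\dots,n-1\}$ of the run of zeros in the header of some $\beta(v(j))$. After $\text{step}^n$, the head is at offset $q$ of $B(v(j))$.

Now suppose that $\alpha(a)$ starts at offset $q$ of $B(b)$. It crashes if $f_{a,b}(q)$ is undefined. Otherwise $A(a)$ leaves the head at offset $n+f_{a,b}(q)$ from the end of $B(b)$, which is offset $f_{a,b}(q)$ from the start of the next header. The remaining steps skip the length of a header. Thus the offsets form exactly the run from $q$ on lane $j$. ∎

**Theorem 2.** *For fixed $\varepsilon\ge1$ and $D\ge2\varepsilon+2$, model checking $\varphi_\varepsilon$ is $\Pi^1_1$-complete.*

*Proof.* Membership follows from Lemma 1. For hardness, take an instance of the shift problem. In the structure for $X$, replace each state labelled $a$ by a chain spelling the encoding of $\alpha(a)$. Prepend a chain for the value 0 and the encoding of $\text{test}^h\,\text{step}^n$. In the structure for $Y$, replace each state labelled $b$ by a chain spelling the encoding of $\beta(b)$.

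Let $\mathcal K$ be the disjoint union. Its traces are the signals of $P(u)$ for $u\in X$ and of $W(v)$ for $v\in Y$. By Lemmas 4 and 5, $\mathcal K\not\models\varphi_\varepsilon$ exactly when a mortal pair exists. Lemma 3 completes the proof. ∎

### 5.4 Dropping Fairness

Without fairness, the formula asks only for an infinite route from $(0,0)$. The degree of undecidability changes, but the boundary stays in the same place.

**Theorem 3.** *Fix $\varepsilon\ge1$ and $D$, and allow arbitrary trajectories. Model checking $\varphi_\varepsilon$ is in NL if $D\le2\varepsilon+1$, and is $\Pi^0_1$-complete otherwise.*

The two cases are proved in Appendices B and A.3, respectively.

## 6 Consequences

We return to fair trajectories.

### 6.1 Approximating the Tolerance

Let $\Delta(\mathcal K)$ be the least $\varepsilon\ge0$ with $\mathcal K\models\varphi_\varepsilon$.

**Theorem 4.** *Given an integer-valued $\mathcal K$, one can compute a number $R$ with $\Delta(\mathcal K)\le R\le2\Delta(\mathcal K)$. No algorithm achieves $\Delta(\mathcal K)\le R<2\Delta(\mathcal K)$ on all five-valued structures with $\Delta(\mathcal K)>0$.*

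*Proof.* We first check the triangle inequality. Take fair routes for $\sigma\approx_\varepsilon\lambda$ and $\rho\approx_{\varepsilon'}\lambda$. They pair position $k$ of $\lambda$ with finite intervals $I_k$ of $\sigma$ and $J_k$ of $\rho$. All cells of $I_k\times J_k$ are free for tolerance $\varepsilon+\varepsilon'$. Traversing these rectangles in order gives $\sigma\approx_{\varepsilon+\varepsilon'}\rho$.

Choose an ultimately periodic trace $\lambda$ of $\mathcal K$. For each $\varepsilon$, the set $\{\sigma:\sigma\approx_\varepsilon\lambda\}$ is effectively $\omega$-regular. An automaton guesses the route, stores its position on the lasso of $\lambda$, and checks that both signals advance infinitely often. By language inclusion, we can compute the least $\varepsilon$ for which this set contains all traces of $\mathcal K$. Then $\varepsilon\le\Delta(\mathcal K)\le2\varepsilon$, and we return $R=2\varepsilon$.

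For the lower bound, take the structures of Theorem 2 for $\varepsilon=1$. Pair the $k$-th instruction with the $k$-th letter, negative values with $-1$, and the initial 0 with the first $-1$. All differences are at most 2. The initial values differ, so $\Delta(\mathcal K)\in\{1,2\}$. An algorithm as stated would return $R<2$ exactly when $\mathcal K\models\varphi_1$. ∎

### 6.2 Tolerating One Wrong Bit

A phase formula over three propositions requires all three to agree. It cannot be relaxed to two out of three.

**Corollary 1.** *Model checking the fixed formula*
$$\forall\pi.\forall\pi'.\mathsf E.\ \Box\ \mathrm{majority}(a_\pi\leftrightarrow a_{\pi'},\ b_\pi\leftrightarrow b_{\pi'},\ c_\pi\leftrightarrow c_{\pi'})$$
*is $\Pi^1_1$-complete.*

*Proof.* Encode the five values as $000,100,110,111,011$. Two codes differ in at most one bit exactly when the values differ by at most 1. Apply Theorem 2 and Lemma 1. ∎

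### 6.3 Counterexamples

**Corollary 2.** *Some five-valued Kripke structure violates $\varphi_1$, although $\sigma\approx_1\rho$ for all of its computable traces $\sigma,\rho$.*

*Proof.* Otherwise, violation would be equivalent to the existence of two machines that compute a violating pair of traces. By Lemma 1 this is an arithmetical condition, contradicting Theorem 2. ∎

In particular, searching for lasso-shaped counterexamples is incomplete even for this one invariant.

## 7 Related Work

The closest earlier results are the decidable fragments and the undecidability theorem of Baumeister et al. [2]. Bozzelli, Peron and Sánchez [4] study the expressiveness of A-HLTL and prove $\Sigma^1_1$-hardness of single-trace satisfiability. Regaud and Zimmermann [14] determine the complexity of model checking the full logic. Hsu et al. [13] treat terminating systems. Beutner and Finkbeiner [3] give a game-based method that is complete for several fragments, including admissible formulas. To our knowledge, none of these results determines the status of $\varphi_\varepsilon$.

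Related hardness results concern transducers. Finkel [10] proves that universality of two-tape Büchi automata is $\Pi^1_2$-complete. Henzinger, Otop and Samanta [12] prove that Lipschitz robustness of transducers is undecidable. In our setting, the relation between traces is fixed and has no memory.

The grid of Section 3 is the discrete form of the free-space diagram of Alt and Godau [1]. Encoding bits by the heights of peaks is familiar from running-time lower bounds for the Fréchet distance of two given curves [6, 7]. The record argument in Lemma 6 is close to the greedy treatment of separated one-dimensional curves by Bringmann and Künnemann [5]. The upper bound in Theorem 4 is the usual comparison of radius and diameter.

## 8 Conclusion

Exact asynchronous agreement is decidable over every finite range. Agreement up to $\varepsilon\ge1$ is decidable precisely when the range has at most $2\varepsilon+2$ values. With fair trajectories, a factor of 2 in the tolerance is the best that an algorithm can guarantee in general.

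Our lower bound uses signals that jump between non-adjacent values. We leave open the case of systems whose value changes by at most one per step.

## References

1. H. Alt, M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.* 5, 1995.
2. J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. CAV 2021.
3. R. Beutner, B. Finkbeiner. Verifying asynchronous hyperproperties in reactive systems. *Proc. ACM Program. Lang.* 9 (OOPSLA2), 2025.
4. L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. CONCUR 2022.
5. K. Bringmann, M. Künnemann. Improved approximation for Fréchet distance on c-packed curves matching conditional lower bounds. ISAAC 2015.
6. K. Bringmann, W. Mulzer. Approximability of the discrete Fréchet distance. *J. Comput. Geom.* 7(2), 2016.
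7. K. Buchin, T. Ophelders, B. Speckmann. SETH says: weak Fréchet distance is faster, but only if it is continuous and in one dimension. SODA 2019.
8. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.
9. T. Eiter, H. Mannila. Computing discrete Fréchet distance. Technical report CD-TR 94/64, TU Vienna, 1994.
10. O. Finkel. Highly undecidable problems for infinite computations. *RAIRO Theor. Inform. Appl.* 43(2), 2009.
11. D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Ann. Discrete Math.* 24, 1985.
12. T. A. Henzinger, J. Otop, R. Samanta. Lipschitz robustness of finite-state transducers. FSTTCS 2014.
13. T.-H. Hsu, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. Bounded model checking for asynchronous hyperproperties. TACAS 2023.
14. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.

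## A Proofs of Undecidability and Complexity

### A.1 Proof of Lemma 1

All cells of a fair route are live, which gives one direction.

For the other, note that every cell on a route to a live cell is live. Every live cell also has a live successor, because it has at most three successors. So for each $n$ there is an infinite route of live cells from $(0,0)$ through a cell with both coordinates at least $n$.

If one of these routes is fair, we are done. Otherwise each is eventually horizontal or eventually vertical. By symmetry, we may choose routes $R_1,R_2,\dots$ among them such that $R_k$ eventually stays in row $r_k$, with $r_1<r_2<\cdots$.

Follow $R_1$ along row $r_1$ beyond the column in which $R_2$ enters row $r_2$. The current cell is live, so some route from it meets row $r_2$. It necessarily does so in a cell of $R_2$. Follow $R_2$ for at least one step, and beyond the column in which $R_3$ enters row $r_3$. Repeating this produces a fair route. ∎

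### A.2 Proof of Lemma 3

Take a tile set $T$ and a tile $t_0$, and let $\Gamma=T\cup\{\#\}$.

**Words.** Let $X=\triangleright\,\#\,\Gamma^\omega$, where $\triangleright$ is a marked copy of $\#$ and counts as a $\#$.

Consider the words $z\in\Gamma^\omega$ whose first seven positions contain $\#$ exactly at $0,1,3,6$. Let $Y$ consist of their sequences of windows $v(i)=(z(i),\dots,z(i+4))$. Both $X$ and $Y$ are trace sets of Kripke structures.

Cut $u$ into *segments* $U_1,U_2,\dots$ and $z$ into segments $V_1,V_2,\dots$, each beginning with a $\#$ at index 0. The *standard start* of the $k$-th segment is $S_k=k(k-1)/2$. If all starts are standard, the $k$-th segment has length $k$.

**States.** There are nine states, in three consecutive intervals that the maps preserve. The first interval is a single state, *wait*. On a window $b=(b_0,\dots,b_4)$, its image is undefined if $b_0b_1=\#t_0$, and is *wait* otherwise.

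For $d\in\{1,2\}$, *checker $d$* has the states
$$\mathit{scan}<\mathit{met}<\mathit{check}<\mathit{error}.$$
Let $e$ be the least $k$ with $b_k=\#$, or 5 if there is none. The transitions on $(a,b)$ are as follows.

| State | $a=\#$ | $a$ is a tile |
|---|---|---|
| scan | met if $e=0$, else scan | scan |
| met | undefined if $e<d$; check if $e=d$; scan if $e>d$ | met |
| check | undefined if $b_{2d}=\#$, else error | check if $\mathit{ok}_d$, else error |
| error | error | error |

Here

- $\mathit{ok}_1$ says that $b_1=a$ and $b_2$ is a tile;
- $\mathit{ok}_2$ says that $(a,b_2)\in\mathit{Ver}$, $(a,b_3)\in\mathit{Hor}$ and $b_4$ is a tile.

The letter $\triangleright$ acts as $\#$ on *wait* and *scan*, and is undefined on the other states. So only runs from these initial states matter.

All maps are order-preserving. On a tile this is immediate. On $\#$, the state *scan* goes up only if $e=0$, and then *met* has no image. Moreover, *met* goes at most to *check*, and *check* goes only to *error*.

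**Meetings.** Say that $U_k$ *meets* $V_{k+c}$ on lane $j\ge1$ if $S_{k+c}-S_k=j$. This difference equals $k+(k+1)+\dots+(k+c-1)$, so it increases with both $k$ and $c\ge1$.

**Claim.** *Suppose that $U_m$ meets $V_{m+c}$ on lane $j$ with $c\le d$, and that every meeting of $U_k$ and $V_{k+c'}$ on this lane with $k<m$ has $c'>d$. Suppose also that $U_1,\dots,U_{m+1}$ and $V_1,\dots,V_{m+c+1}$ have standard starts. Then checker $d$ reads the $\#$ of $U_{m+1}$ in state met, with $e=c$.*

For $k\le m$, we have $e=0$ at the $\#$ of $U_k$ exactly when $U_k$ meets some $V_{k+c'}$. In that case, at the next $\#$ of $u$, the distance to the next $\#$ of $z$ is
$$S_{k+c'+1}-S_{k+1}-j=c'.$$
So after each meeting with $k<m$, the checker returns from *met* to *scan*. It misses no meeting in doing so, because $e\ne0$ at that moment. The meeting at $k=m$ gives the claim.

By monotonicity, the hypothesis about earlier meetings is automatic when $c=d$.

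**A recurring tiling gives a mortal pair.** Given $\tau$, put
$$U_k=\#\,\tau(0,k-2)\,\tau(1,k-3)\cdots\tau(k-2,0),\qquad V_1=\#,\qquad V_{k+1}=U_k\,t_0,$$
and mark the first letter of $u$. All starts are standard. The factor $\#t_0$ occurs infinitely often in $z$, so every run from *wait* is finite. On lane 0, both checkers stop at the second letter.

On a lane $j\ge1$, the segment $U_j$ meets $V_{j+1}$. So there is a first meeting of some $U_m$ and $V_{m+c}$ with $c\le d$, and the claim applies. If $c<d$, checker $d$ stops.

If $c=d$, it enters *check*. When it reads $U_{m+1}(k)$ for $1\le k\le m$, we have $b_d=V_{m+d+1}(k)$, and $\mathit{ok}_d$ holds by construction. At the next $\#$ of $u$ we have $b_{2d}=\#$, so it stops.

**A mortal pair gives a recurring tiling.** Let $(H_m)$ say that $U_1,\dots,U_{m+1}$ and $V_1,\dots,V_{m+3}$ have standard starts. The definitions of $X$ and $Y$ give $(H_1)$. We prove the following.

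**Step $m$.** *If $(H_m)$ holds and lanes $m$ and $2m+1$ have no infinite run, then $(H_{m+1})$ holds and, for $1\le k\le m$,*
$$V_{m+2}(k)=U_{m+1}(k),$$
$$(U_{m+1}(k),V_{m+3}(k))\in\mathit{Ver},\qquad(U_{m+1}(k),V_{m+3}(k+1))\in\mathit{Hor}.$$

By the claim, checker 1 on lane $m$ enters *check* at the start of $U_{m+1}$. Its run is finite. So $U_{m+1}$ has a finite length $\ell$, all tests $\mathit{ok}_1$ succeed, and $z$ has a $\#$ exactly $\ell+1$ positions after the start of $V_{m+2}$.

Since $|V_{m+2}|=m+2\ge3$, we get $\ell\ge2$. The tests then show that positions $1,\dots,\ell$ after that start hold tiles. Hence $\ell=m+1$, and the tests give the stated equality.

Likewise, checker 2 on lane $2m+1$ enters *check* at the start of $U_{m+1}$. Its tests give the two tiling conditions. They also show that positions $1,\dots,\ell+1$ after the start of $V_{m+3}$ hold tiles, and that position $\ell+2$ holds $\#$. So $|V_{m+3}|=m+3$, which completes the step.

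For a mortal pair, all steps apply. Therefore $\tau(r,s)=U_{r+s+2}(r+1)$ is a tiling. The run from *wait* is finite on every lane, so $\#t_0$ occurs infinitely often in $z$. Since $\tau(0,s)=V_{s+3}(1)$, the tile $t_0$ occurs infinitely often in the first column. ∎

### A.3 Proof of Theorem 3 for $D\ge2\varepsilon+2$

By König's lemma, an infinite route from $(0,0)$ exists exactly when routes of every finite length do. Whether all pairs of traces have a route of length $k$ is decidable from their finite prefixes. So the problem is in $\Pi^0_1$.

**Tiles.** For hardness, let $M$ be a deterministic Turing machine on a one-way tape. Assume that it makes at least one move, halts only on the first cell, and then idles.

We use the standard tile set whose tiles are windows of three adjacent cells of a configuration. Horizontal neighbours overlap, and a tile determines the centre of its upper neighbour. The left-end marker propagates upwards. Flagged windows force the initial configuration along the bottom row, starting from a tile $t_0$. A tile is *final* if its centre carries the halting state.

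If $M$ halts, there is a tiling of $\mathbb N^2$ with $\tau(0,0)=t_0$ and a final tile in the first column. Conversely, consider a tiling of a triangle $\{r+s\le m\}$ with $\tau(0,0)=t_0$. By induction on $s$, all its centres agree with the computation of $M$. So a final tile in it implies that $M$ halts.

**Changes to the construction.** Call a window $b$ a *stop letter* if $b_0=\#$ and $b_1$ is final. We modify the reduction in three ways.

1. Omit the state *wait*, and put $X=\triangleright\,\#\,t_0\,\Gamma^\omega$.
2. Forbid stop letters in the first six positions of words in $Y$.
3. For a stop letter $b$, encode the last zero of $\beta(b)$ as $(-1,\varepsilon+1)$.

All texts have a zero at that position, so text signals still differ by at most $\varepsilon$ in lock-step. The text value $\varepsilon+1$ is compatible with the same program values as the text value 1, except that it is incompatible with the initial 0.

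An infinite route between a program signal and a text signal is fair unless it stays in column 0. Indeed, by the table in Lemma 4, every row and every other column contains infinitely many cells that are not free.

A route can stay in column 0 forever exactly when $v$ has no stop letter. If the first stop letter is at position $J$, a route in column 0 can reach exactly the headers of $\beta(v(0)),\dots,\beta(v(J))$. By the proofs of Lemmas 4 and 5, the formula therefore fails exactly when some pair $(u,v)$ has a first stop letter at some position $J$ and no infinite run on lanes $0,\dots,J$.

**Correctness.** If $M$ halts, the pair built from its tiling in Appendix A.2 has this property.

Conversely, take such a pair. Since $J\ge6$, there is a largest $m\ge1$ with $S_{m+3}\le J$. We have $2m+1\le S_{m+3}$, so Steps $1,\dots,m$ apply. By $(H_{m+1})$, the segment starting at $J$ is $V_{m+3}$.

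The tiles of $U_2,\dots,U_{m+1}$, together with $V_{m+3}(1),\dots,V_{m+3}(m+1)$, tile the triangle $\{r+s\le m\}$. Its origin is $t_0$, and $\tau(0,m)$ is final. So $M$ halts. Hence the formula holds exactly when $M$ does not halt. ∎

## B Decidability Proofs

Let all values lie in $\{0,\dots,2\varepsilon+1\}$. The midpoint $\varepsilon+\frac12$ divides them into two *sides*, and values on the same side are compatible.

The *weight* of a value is its distance from the midpoint. A value $p$ *dominates* $p'$ if they are on the same side and $p$ is no heavier than $p'$. In that case, every value compatible with $p'$ is compatible with $p$.

A *block* of a signal is a maximal interval of positions whose values lie on one side. A cell is *same-side* if its two values lie on one side.

**Lemma 6.** *Let $\sigma,\rho$ be finite or infinite signals without an initial corner, with first blocks $B,C$. There is a reachable cell $(i,j)\in B\times C$ such that*

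- *$i$ is not beyond the first lightest position of $B$, and*
- *$\sigma(i)$ is compatible with all of $C$, or $\rho(j)$ is compatible with all of $B$.*

*Proof.* The cell $(0,0)$ is free, as it is not a corner. If $B$ and $C$ are on the same side, take this cell.

Otherwise, call a position of $B$ or $C$ a *record* if its value is strictly lighter than all earlier values of its signal. There are finitely many records. Choose a reachable pair of records $(i,j)$ with $i+j$ maximal. It satisfies the first condition.

Suppose the second condition fails. Let $i'\in B$ be the least position incompatible with $\rho(j)$, and let $j'\in C$ be the least position incompatible with $\sigma(i)$.

The route to $(i,j)$ pairs every position up to $i$ with a value dominated by $\rho(j)$. Hence $i'>i$. No position between $i$ and $i'$ is lighter than $i$, since we could move right to the first such position and obtain a larger pair of records. Also, $\sigma(i')$ is heavier than $\sigma(i)$, because only the latter is compatible with $\rho(j)$.

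So $\sigma(i)$ dominates $\sigma(0),\dots,\sigma(i')$, and $\rho(j')$ is incompatible with all these values. By symmetry, $(i',j')$ is an initial corner, a contradiction. ∎

**Lemma 7.** *If finite signals $\sigma,\rho$ have no initial corner and $\rho$ embeds in $\sigma$, then some cell of the last row is reachable.*

*Proof.* Let $B_1,B_2,\dots$ and $C_1,C_2,\dots$ be the blocks of $\sigma$ and $\rho$. Say that $B_I$ *covers* $C_J$ if its lightest value is compatible with all of $C_J$. Put $G(0)=1$, and let $G(J)$ be the least $I\ge G(J-1)$ such that $B_I$ covers $C_J$.

The embedding sends a heaviest position of $C_J$ into a block that covers $C_J$. These blocks are non-decreasing in $J$, so $G$ is defined for all blocks of $\rho$.

We show by induction that the last row of $C_J$ is reachable in a column of $B_{G(J)}$ that is not beyond the first lightest position of that block.

Put $I=G(J-1)$. Start from the cell $(i,j)$ given by Lemma 6 if $J=1$, and by the induction hypothesis otherwise. For $J>1$, the block $B_I$ is on the side of $C_J$ or on the side of $C_{J-1}$. So for every $J$, one of two cases applies.

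- *$\sigma(i)$ is compatible with all of $C_J$.* Then $G(J)=I$, and we move straight up.
- *$\rho(j)$ is compatible with all of $B_I$.* If $B_I$ covers $C_J$, move right to its first lightest position and then up. Otherwise $B_{I+1}$ is on the side of $C_J$, and $G(J)=I+1$. Move right to the end of $B_I$, take a horizontal or diagonal step into $B_{I+1}\times C_J$, and move up. ∎

**Proof of Lemma 2.** A fair route from $(0,0)$ cannot pass a corner. Mapping each row to the first column that the route visits in it gives an unbounded embedding, and symmetrically for columns. So the conditions are necessary.

Now assume the conditions. The unbounded embeddings show that every recurring value of either signal is compatible with a recurring value of the other.

*Case 1: one signal, say $\rho$, has infinitely many blocks.* Choose $j$ such that $\rho(j)$ and $\rho(j+1)$ are on different sides and only recurring values occur from $j$ on.

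By Lemma 7, applied to suitable prefixes, some route from $(0,0)$ reaches row $j+1$. Let $(i,j)$ be its last cell in row $j$. One of $(i,j)$ and $(i,j+1)$ is same-side, and that cell is reachable.

From there, repeatedly move to the ends of the two current blocks and take a diagonal step. If $\sigma$ also has infinitely many blocks, this route is fair.

Otherwise we reach a same-side cell in the last block of $\sigma$. The lightest recurring value $p$ of $\sigma$ is compatible with all remaining values of $\rho$. Alternately move right to a later occurrence of $p$, and up to a later position on the side of $p$. This route is fair.

*Case 2: both signals have finitely many blocks.* Let $p$ and $q$ be the lightest recurring values of $\sigma$ and $\rho$. Choose $i$ and $j$ with $\sigma(i)=p$ and $\rho(j)=q$, after which only recurring values occur. Then $\sigma(i)$ and $\rho(j)$ dominate all later values of their signals.

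Consider the prefixes ending at $i$ and $j$. Each embeds in the other, since an embedding $g$ of $\rho$ can be replaced by $\min(g,i)$, and symmetrically. They have no initial corner. They also have no final corner, since by domination it would be a final corner of $\sigma,\rho$.

Lemma 7 gives a route from $(0,0)$ to the top row of this finite grid. Applied to the reversed prefixes with their roles exchanged, it gives a route from the left column to $(i,j)$. The grid with edges $(1,0)$, $(0,1)$ and $(1,1)$ is a plane graph, so this bottom-to-top route and this left-to-right route share a cell. Hence $(i,j)$ is reachable.

Finally, $p$ is compatible with all later values of $\rho$, and $q$ with all later values of $\sigma$. Alternately moving to later occurrences of $p$ and $q$ gives a fair route. ∎

**Proof of Theorem 3 for $D\le2\varepsilon+1$.** We show that an infinite route from $(0,0)$ exists exactly when there is no initial corner. Such a corner confines all routes from $(0,0)$ to a finite rectangle.

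If there is none, start from the cell of Lemma 6 and move along the compatible first block. Either this continues forever, or we reach a same-side cell. From a same-side cell, proceed block by block as in Case 1. If one of the current blocks is infinite, move along it forever.

It therefore suffices to test condition 1 in the proof of Theorem 1, which can be done in NL. ∎
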